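\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill\rule{1.2mm}{2.8mm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cG}{{\mathcal G}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{A Square-Root Law for Delay in Large Heterogeneous Wireless Networks with Balanced Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous wireless network (HetNet) a congested station can shed users by moving its cell boundary, at some loss in rate. We determine how far this can reduce delay. The setting is a down link with $n$ stations, Poisson requests for bounded files, and location dependent rates that do not vary with activity in other macro cells. Every station is a bottleneck at load $1-\eps$, with $\eps$ small. Local parameters, including the density of users along cell boundaries, are bounded above and below. For a two dimensional grid-like layout we show that the least mean delay is of order $\eps^{-1/2}+1/(n\eps)$, with constants independent of both $n$ and $\eps$. On a line the first term gains a factor $\log(1+\min\{n,1/\eps\})$, and no connected layout is worse. The lower bounds hold even for schedulers that know the future. The upper bounds are attained online, for known traffic statistics, by moving rate ratio thresholds. Fixed thresholds and MaxWeight association both give delay at least of order $1/\eps$, however large the network.
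\end{abstract}

\section{Introduction}

A HetNet places low power pico base stations (BSs) inside macro cells. It has two main controls. The macro BS and its picos share time, and the boundaries between cells can be moved. Moving a boundary relieves a congested station, but the users who are handed over then need more transmission resources than before.

Hanly, Liu and Whiting \cite{HLW} modelled a macro cell in which file requests arrive at a continuum of locations. They showed that capacity is determined by a continuous linear program (LP), and that it is attained by fixed time shares and fixed thresholds on the users' rate ratios. At load $1-\eps$ their scheduler has mean delay of order $1/\eps$. They suggested that adaptive thresholds might reduce delay dramatically, and left the size of the gain open.

We answer this question, up to constant factors, for networks of any number of such cells. We suppose that all $n$ stations are bottlenecks, that interference between macro cells is constant, that $\eps$ is small, and that the local bounds of Section~\ref{sec_model} hold. The least mean delay over all schedulers then satisfies
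\begin{equation}
\Tbar_{\rm opt}\asymp\frac1{\sqrt\eps}+\frac1{n\eps}
\label{eqn_plane}
\end{equation}
for a two dimensional grid-like layout, and
\begin{equation}
\Tbar_{\rm opt}\asymp\frac{\log(1+\min\{n,1/\eps\})}{\sqrt\eps}+\frac1{n\eps}
\label{eqn_line}
\end{equation}
for cells along a line. Every connected layout lies between the two. No symmetry between cells is needed, and the constants depend on neither $n$ nor $\eps$. Thus in a large network adaptation changes the exponent of the delay. To meet a large delay target $t$, a sufficiently large two dimensional network needs spare capacity of order $1/t^2$, where fixed thresholds need $1/t$. We also show that MaxWeight association does not obtain this gain.

The exponent has a simple explanation. Shifting a load $j$ across a boundary wastes capacity of order $j^2$, because users on the boundary are indifferent between the two stations. Spare capacity $\eps$ therefore pays for a restoring drift of order $\sqrt\eps$, which holds fluctuations to order $\eps^{-1/2}$. The difficulty is that a handover moves work and does not remove it. Fluctuations on every spatial scale must be controlled from one budget of waste, while almost no station is allowed to run empty.

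Earlier results concern other regimes. In \cite{Kim} delay is optimized over fixed partitions of the coverage area. Heavy traffic optimality is known for a fixed network with finitely many job classes under resource pooling assumptions, for workload \cite{Stolyar04,Stolyar05} and recently for delay \cite{Xie}. With bounded files the delay there is still of order $1/\eps$. Delay of order $\log(1/\eps)$ is possible in large systems where rerouting is lossless and not confined to a bounded neighbourhood \cite{Mitz,TX}; see \cite{RM} for spatial graphs of growing degree. We know of no earlier determination of the optimal delay, uniformly in size and load, when rerouting is both local and lossy.

Several ideas used here have precedents. A quadratic cost gives the square-root tradeoff between power and delay of Berry and Gallager \cite{BG}, extended to a fixed number of users by Neely \cite{Neely}. The logarithm in \eqref{eqn_line} is that of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, with time as the second dimension. Kanoria used this view of time, and a hierarchical policy, for dynamic spatial matching \cite{Kan21}. He has also treated cancellation between scales for matching on a line \cite{Kan26}.

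Section~\ref{sec_model} sets out the model. Section~\ref{sec_delay} constructs the scheduler and proves the converse. Section~\ref{sec_mw} treats fixed thresholds and MaxWeight, Section~\ref{sec_example} gives an example, and Section~\ref{sec_conc} concludes. The longer proofs of lemmas are in the appendices.

\section{Model and Preliminaries}
\label{sec_model}

\subsection{Model}

There are $M$ macro cells, containing $n$ stations in all. Time is continuous. At each instant the scheduler chooses, for each macro cell $g$, time shares $(u_i)_{i\in g}$ from a compact convex set $U_g\subset[0,1]^g$. For the cell of \cite{HLW}, $U_g=\{(1-f,f,\dots,f):0\le f\le1\}$, where $f$ is the pico share. On-off scheduling within a macro cell is included by counting each pair of an on-off pattern and an active BS as a station.

Users arrive as a Poisson process with spatial intensity $\lambda(d\xi)$ and total rate $\lambda_S$. Each stays at its location until it has received one file. File sizes $D>0$ are i.i.d.\ and independent of the arrival times and locations. A user at $\xi$ receives $R_i(\xi)$ bits per second of station $i$'s time. These rates are fixed, so interference from other macro cells is treated as constant. Station $i$ is {\em in range} if $R_i(\xi)>0$, and every location has a station in range. Two stations, or two macro cells, {\em overlap} if some location is in range of both.

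A scheduler may divide each station's time among the users present in any way. It may split files between stations, randomize, and use knowledge of future arrivals. The network starts empty, and $N(t)$ is the number of users present at time $t$. For a nonnegative process $Z$ write
\[
\av Z=\limsup_{t\to\infty}\frac1t\int_0^t\E Z(t')\,dt'.
\]
We put $\Nbar=\av N$ and define the mean delay through Little's law, $\Tbar=\Nbar/\lambda_S$. Its infimum over schedulers is $\Tbar_{\rm opt}$.

\subsection{The Continuous Linear Program}

The load is the least $\tau$ for which there are shares $u\in\prod_gU_g$ and fractions $x_i(\xi)\ge0$, with $\sum_ix_i(\xi)=1$, such that
\begin{equation}
\E[D]\int\frac{x_i(\xi)}{R_i(\xi)}\,\lambda(d\xi)\le\tau u_i\qquad\mbox{for all }i.
\label{eqn_LP}
\end{equation}
Given prices $\mu_i>0$, define a user's {\em work} at station $i$ to be $s_i=\mu_iD/R_i(\xi)$, which is infinite out of range. Rank the stations by work, breaking ties by index. The first is the user's {\em home}, and $s=\min_is_i$ is its {\em home work}. If the second choice is $j$, the user's {\em margin} is $s_j/s-1$. The margin is infinite if only one station is in range.

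\begin{definition}
The network is {\em balanced at load $\tau$} if there are prices $\mu_i>0$ and shares $u^*$ such that, with $c_i=\mu_iu_i^*$,
\begin{enumerate}
\item[(i)] $(u_i^*)_{i\in g}$ maximizes $\sum_{i\in g}\mu_iu_i$ over $U_g$, for each $g$;
\item[(ii)] the users with home $i$ bring home work at rate $\tau c_i$, for each $i$.
\end{enumerate}
\end{definition}

These are the optimality conditions for \eqref{eqn_LP} when every station has a positive price. Indeed, sending each user home is feasible, and summing \eqref{eqn_LP} with weights $\mu_i$ shows that no smaller $\tau$ is. For the cell of \cite{HLW} the macro price is $1$, the pico prices are the rate ratio thresholds $\rho_\ell$, and (i) is the edge condition $\sum_\ell\rho_\ell=1$. Under the shares $u^*$, station $i$ clears work at speed $c_i$.

\subsection{Cell Boundaries}

Fix an integer $K\ge1$. We assume throughout that the network is balanced at load $\tau=1-\eps$ and satisfies (A1)--(A3) below.

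\begin{enumerate}
\item[(A1)] Each macro cell has at most $K$ stations, and each station overlaps at most $K$ others. For each $i$ we have $1/K\le c_i\le K$. Users in range of $i$ arrive at rate at most $K$ and have $s_i\le K$.
\item[(A2)] For $z\ge0$, users with home $i$ and margin at most $z$ arrive at a rate which is continuous in $z$ and at most $Kz$.
\end{enumerate}

Let $w_{ij}(z)$ be the rate of home work of users with home $i$, second choice $j$ and margin at most $z$. Join $i$ and $j$ in the {\em handover graph} if
\begin{equation}
w_{ij}(z)\ge z/K\quad\mbox{and}\quad w_{ji}(z)\ge z/K\qquad\mbox{for }0\le z\le1/K.
\label{eqn_edge}
\end{equation}
This says that users have positive density along a common boundary of the two stations. The graph has degree at most $K$.

\begin{enumerate}
\item[(A3)] The handover graph is connected, and overlapping stations are at distance at most $K$ in it.
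\end{enumerate}

\begin{definition}
The network is {\em two dimensional} if its stations can be partitioned into groups indexed by an $a_1\times a_2$ grid, with $a_1\le a_2\le Ka_1$, as follows. Each group has at most $K$ stations and is connected in the handover graph, and groups with adjacent indices are joined by an edge. The network is {\em one dimensional} if its macro cells can be numbered $1,\dots,M$ so that the numbers of overlapping cells differ by at most $K$.
\end{definition}

The constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $K$. We take $0<\eps\le\eps_0$, where $\eps_0$ is small and depends only on $K$, and write $\Lambda=\log(1/\eps)$. By (ii), (A1) and the Cauchy--Schwarz inequality, users with home $i$ arrive at rate $\asymp1$, and the sum of their values of $s^2$ grows at mean rate $\asymp1$. In particular $\lambda_S\asymp n$.

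\section{Delay Results}
\label{sec_delay}

\subsection{The Achievability Result}

A {\em threshold scheduler} keeps the time shares fixed at $u^*$ and maintains a threshold $z_{ij}(t)\ge0$ for each directed handover edge, as a function of past arrivals. A user with home $i$ and second choice $j$ is diverted to $j$ if this is an edge and its margin is below $z_{ij}(t)$. Otherwise it goes home. The assignment is never changed, and each station serves its users first come first served.

\begin{theorem}
\label{thm_upper}
Let the network be balanced at load $1-\eps$, with $\eps\le\eps_0$, and satisfy (A1)--(A3). There is a threshold scheduler, depending on the traffic statistics, for which
\[
\Tbar\lesssim\frac{\log(1+\min\{n,1/\eps\})}{\sqrt\eps}+\frac1{n\eps}.
\]
If the network is two dimensional, there is one for which $\Tbar\lesssim\eps^{-1/2}+1/(n\eps)$.
\end{theorem}

The construction has four steps.

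{\em 1) Realizing a flow.} A flow on a graph is an antisymmetric function $F_{ij}$ on its edges. We write $\dv F(i)=\sum_jF_{ij}$, and $\|F\|^2$ for the sum of squares over undirected edges. Thresholds can produce the effect of any small flow, with a quadratic waste that is shared equally among the stations.

\begin{lemma}
\label{lem_steer}
Take a connected set of $n_0$ stations whose induced handover graph has diameter at most $d_0$, where $d_0\ge1$. Let $F$ be a flow on this graph with $\sqrt{d_0}\,\|F\|\le1/(8K^2)$. There are thresholds on its edges, measurable in $F$, under which each of its stations $i$ is assigned work at rate at most
\[
\tau c_i-\dv F(i)+8K\|F\|^2/n_0.
\]
Diverted users have margin at most $1$, and bring home work at total rate $\lesssim\sqrt{n_0}\,\|F\|$.
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_steer}.

{\em 2) Clusters.} For the first assertion of the theorem put $d=1$ and $m_*=\eps^{-1/2}/\Lambda$. For the second put $d=2$ and $m_*=\eps^{-1/2}$.

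\begin{lemma}
\label{lem_cluster}
The stations can be partitioned into $\lesssim1+n/m_*$ connected clusters with the following property. Each cluster is the image, under a map $\pi$, of a grid $\{1,\dots,a\}^d$, where $a\ge2$ is a power of two and $m=a^d\lesssim\min\{n,m_*\}$. Each station has $\lesssim1$ preimages. Adjacent grid points are mapped to stations at distance $\lesssim1$ within the cluster.
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_cluster}.

No users are diverted between clusters, so we now fix one cluster. It has $n_0\asymp m$ stations and diameter $\lesssim m^{1/d}$. Route each grid edge along a fixed shortest path in the cluster. Each handover edge is used $\lesssim1$ times. A flow $J$ on the grid thus gives a flow $F$ on the cluster with
\begin{equation}
\dv F(i)=\sum_{v\in\pi^{-1}(i)}\dv J(v),\qquad\|F\|\lesssim\|J\|.
\label{eqn_push}
\end{equation}

{\em 3) Coordinates for imbalance.} Halve the grid across its longest side, and repeat until single points remain. The resulting sets, with the grid itself, are called {\em blocks}. Let $\cT$ be the set of blocks with at least two points. A block $A\in\cT$ has level $k$ if $|A|=2^k$, where $1\le k\le h=\log_2m$. Its halves are $A^+$, with the lower coordinates, and $A^-$. Its parent is $\hat A$; for the whole grid put $\hat A=A$. For $y\in{\mathbb R}^m$ define
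\[
S_A(y)=\sum_{v\in A}y_v,\qquad H_A=S_{A^+}-S_{A^-},\qquad
Z_A=\sum_{B\in\cT,\,B\subseteq A}\frac{|B|}{|A|}H_B.
\]
The functional $Z_A$ is supported on $A$, vanishes on constants, and has coefficients bounded by $2$. For $d=1$ it measures the displacement of the centre of mass of $A$. Put
\[
\chi_A=({\bf 1}_{A^+}-{\bf 1}_{A^-})/|A|,\qquad\psi_A=\chi_A-\tfrac12\chi_{\hat A},\qquad\omega_A=|A|^{1/d},
\]
except that $\psi_A=\chi_A$ for the whole grid. The correction by the parent is a lifting step \cite{Sweldens}. On a line it makes the flows at different levels nearly orthogonal.

\begin{lemma}
\label{lem_basis}
We have $Z_B(\psi_A)=I[A=B]$. There are grid flows $f_A$ with $\dv f_A=\psi_A$ such that, for all real numbers $j_A$,
\[
\Big\|\sum_{A\in\cT}j_Af_A\Big\|^2\lesssim\sum_{A\in\cT}\omega_Aj_A^2.
\]
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_basis}.

{\em 4) The controller.} The controller keeps a virtual backlog at each grid point. It holds the imbalance of every block within a fixed fraction of that block's current total. Define
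\[
\beta_k=2^{-k(d-1)/(2d)},\qquad\Gamma=\sum_{k=1}^h\beta_k,\qquad
\delta_k=\frac1{25}\sqrt{\frac{\beta_k}{\Gamma}},\qquad b=\frac{b_0\Gamma}{\sqrt\eps}.
\]
Thus $\Gamma=\log_2m$ if $d=1$, and $\Gamma\asymp1$ if $d=2$. The constant $b_0\ge1$ will be chosen later; until then, implied constants do not depend on it. Write $\delta_A=\delta_k$ for $A$ of level $k$. The state space is
\[
\cY=\Big\{y:\ \sum_vy_v=mb,\ \ |Z_A(y)|\le\delta_AS_A(y)\mbox{ for all }A\in\cT\Big\},
\]
and on it we set
\[
q_A=\frac{S_A}{|A|},\qquad x_A=\frac{Z_A}{\delta_AS_A}\in[-1,1],\qquad
\kappa_A=\frac1{\delta_Aq_A},\qquad\nu_A=\frac{\kappa_A^2}{|A|}.
\]
Let $\gamma$ be the odd function equal to $\min\{\tan\pi x,8\Lambda\}$ on $[0,\frac12)$ and to $8\Lambda$ on $[\frac12,\infty)$. Let $G$ be a constant depending only on $K$, specified in Appendix~\ref{app_drift}.

\begin{lemma}
\label{lem_feedback}
On $\cY$ every block, including a single point, satisfies
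\begin{equation}
(|A|/m)^{1/8}\le q_A/b\le(m/|A|)^{1/8}.
\label{eqn_q}
\end{equation}
Moreover
\begin{equation}
\sum_{A\in\cT}\omega_A\kappa_A^2\lesssim m\eps/b_0^2.
\label{eqn_budget}
\end{equation}
There is a grid flow $J(y)$, Lipschitz in $y\in\cY$, such that the velocity $\dot y=-\dv J(y)$ gives $\dot x_A=-G\nu_A\gamma(x_A)$ for every $A\in\cT$, and
\begin{equation}
\|J(y)\|^2\lesssim\sum_{A\in\cT}\omega_A\kappa_A^2\gamma(x_A)^2.
\label{eqn_energy}
\end{equation}
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_feedback}.

Let $X_i(t)$ be the home work of all users with home $i$ who arrive by time $t$, diverted or not, minus its mean $\tau c_it$. Form $X(t)\in{\mathbb R}^m$ by placing $X_i(t)$ at one chosen point of $\pi^{-1}(i)$ and zero at the others. Let $\bar X$ be the average of its $m$ coordinates. Fix a Lipschitz function $\theta:\cY\to[0,1]$ which is $1$ when $\max_A|x_A|\le3/4$ and $0$ when $\max_A|x_A|\ge7/8$. The virtual backlog is the solution of
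\begin{equation}
dY=\theta(Y(t-))\,(dX-{\bf 1}\,d\bar X)-\dv J(Y)\,dt,\qquad Y(0)=b{\bf 1}.
\label{eqn_Y}
\end{equation}
It jumps at arrivals and follows a Lipschitz differential equation between them. Denote its generator by $\cL$.

\begin{lemma}
\label{lem_drift}
The process $Y$ stays in $\cY$, and $\av I[\theta(Y)<1]\lesssim\eps$. There is a function $\Phi$ on $\cY$ with $0\le\Phi\lesssim m\eps^{-1/2}$, such that the jumps of $\Phi(Y)$ are $\lesssim1$ in absolute value and
\begin{equation}
\cL\Phi\le Cm\eps/b_0^2-\|J\|^2.
\label{eqn_Phi}
\end{equation}
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_drift}.

At time $t$ the scheduler converts $J(Y(t-))$ into the flow $F$ of \eqref{eqn_push}, and uses the thresholds of Lemma~\ref{lem_steer}.

{\bf Proof of Theorem \ref{thm_upper}}\\
By \eqref{eqn_budget}, \eqref{eqn_energy} and $|\gamma|\le8\Lambda$,
\[
d_0\|F\|^2\lesssim m^{1+1/d}\Lambda^2\eps/b_0^2\lesssim1/b_0^2.
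\]
So Lemma~\ref{lem_steer} applies at all times if $b_0$ is large.

Let $I_i(t)$ be the work assigned to station $i$ by time $t$, minus $c_it$. The station's workload is $V_i(t)=\sup_{t'\le t}(I_i(t)-I_i(t'))$. Let $X_i'$ be the martingale obtained by compensating the work diverted into $i$ minus the home work diverted out of $i$. By Lemma~\ref{lem_steer} and \eqref{eqn_push} there is a constant $C_0$ with
\[
dI_i\le dX_i+dX_i'+\big(-\eps/K-\dv F(i)+C_0\|J\|^2/m\big)\,dt.
\]
Put $m_i=|\pi^{-1}(i)|$ and $Y_i=\sum_{v\in\pi^{-1}(i)}Y_v$, which is positive by \eqref{eqn_q}. Summing \eqref{eqn_Y} over $\pi^{-1}(i)$ gives
\[
dX_i-\dv F(i)\,dt=dY_i+(1-\theta)\,dX_i+m_i\theta\,d\bar X.
\]
Let $\cM^\Phi(t)=\Phi(Y(t))-\Phi(Y(0))-\int_0^t\cL\Phi$, and use \eqref{eqn_Phi} to eliminate $\|J\|^2$. For $b_0$ sufficiently large, which we now fix, we obtain
\begin{equation}
dI_i\le dY_i-\frac{C_0}m\,d\Phi(Y)+d\cM_i-\frac\eps{2K}\,dt,
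\label{eqn_input}
\end{equation}
where $\cM_i$ is the martingale
\begin{equation}
d\cM_i=(1-\theta)\,dX_i+m_i\theta\,d\bar X+\frac{C_0}m\,d\cM^\Phi+dX_i'.
\label{eqn_mart}
\end{equation}
Since $Y_i$ and $\Phi$ are nonnegative, \eqref{eqn_input} implies
\begin{equation}
V_i(t)\le Y_i(t)+\frac{C_0}m\sup\Phi+W_i(t),
\label{eqn_V}
\end{equation}
where $W_i(t)=\sup_{t'\le t}\big(\cM_i(t)-\cM_i(t')-\eps(t-t')/(2K)\big)$.

We bound $W_i$ by Kingman's second moment argument. At a jump $W_i$ becomes $(W_i+\Delta\cM_i)^+$, and between jumps the reflection acts only where $W_i=0$. Hence
\[
0\le W_i(t)^2\le2\int_0^tW_i(t'-)\,d\cM_i-\frac\eps K\int_0^tW_i\,dt'+\sum_{t'\le t}(\Delta\cM_i)^2.
\]
The first integral has mean zero, because jump sizes and rates are bounded. Thus $\av\sum_iW_i$ is at most $K/\eps$ times the long run mean rate of squared jumps of all the $\cM_i$.

Consider the four terms of \eqref{eqn_mart}, summed over the cluster. The first contributes $\lesssim m\av I[\theta<1]\lesssim m\eps$ to this rate. The second and third have jumps $\lesssim1/m$, occurring at rate $\lesssim m$, at each of at most $m$ stations, so they contribute $\lesssim1$. The fourth contributes at most a constant times the rate of diverted home work, which is $\lesssim\sqrt m\,\|J\|$. Since $\Phi$ is bounded, \eqref{eqn_Phi} gives $\av\|J\|^2\lesssim m\eps$, so this contribution is $\lesssim m\sqrt\eps$. Now \eqref{eqn_V} and $\sum_iY_i=mb$ yield
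\begin{equation}
\av\sum_iV_i\lesssim mb+\frac m{\sqrt\eps}+\frac{1+m\sqrt\eps}\eps\lesssim\frac{m\Gamma}{\sqrt\eps}+\frac1\eps.
\label{eqn_cluster}
\end{equation}

A user assigned to $i$ at time $t$ stays for at most $K(V_i(t-)+K)$, and users in range of $i$ form a Poisson stream of rate at most $K$. Therefore $\Nbar\lesssim n+\av\sum_iV_i$, where the sum is now over the whole network. Add \eqref{eqn_cluster} over the clusters, whose values of $m$ have sum $\lesssim n$.

For $d=2$ this gives $\Nbar\lesssim n\eps^{-1/2}+1/\eps$. For $d=1$ we have $\Gamma\lesssim\log(1+\min\{n,1/\eps\})$. The terms $1/\eps$ add up to $\lesssim1/\eps$ if $n\le m_*$. If $n>m_*$ they add up to $\lesssim n\Lambda\eps^{-1/2}$, and then $\Lambda\lesssim\log(1+\min\{n,1/\eps\})$. Dividing by $\lambda_S\asymp n$ completes the proof. \qed

\subsection{Converse}

The next theorem shows that adaptive time shares, file splitting, the order of service and knowledge of the future can together improve on Theorem~\ref{thm_upper} by at most a constant factor in one and two dimensions.

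\begin{theorem}
\label{thm_lower}
Let the network be balanced at load $1-\eps$, with $\eps\le\eps_0$, and satisfy (A1) and (A2). Every scheduler has $\Tbar\gtrsim\eps^{-1/2}+1/(n\eps)$. If the network is one dimensional, every scheduler has
\[
\Tbar\gtrsim\frac{\log(1+\min\{n,1/\eps\})}{\sqrt\eps}+\frac1{n\eps}.
\]
\end{theorem}

Theorems~\ref{thm_upper} and~\ref{thm_lower} give \eqref{eqn_plane} and \eqref{eqn_line}. To prove the converse we raise the prices slightly wherever and whenever the arrivals happen to be heavy. Fix a window length $T\ge1$ and an offset $t_0\in[0,T]$. Window $w=0,1,\dots$ is the interval $(t_0+wT,t_0+(w+1)T]$. Put $c_g=\sum_{i\in g}c_i$. Let $X_{g,w}$ be the home work arriving to macro cell $g$ in window $w$, minus its mean $\tau c_gT$. These variables are independent and centred compound Poisson, so
\begin{equation}
\E X_{g,w}^2\asymp T,\qquad\E X_{g,w}^4\lesssim T^2.
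\label{eqn_moments}
\end{equation}
Call random multipliers $p_{g,w}\in[\frac12,2]$ {\em admissible} if $|p_{g,w+1}-p_{g,w}|\le\sqrt\eps$ always, and $|p_{g,w}-p_{g',w}|\le\sqrt\eps$ whenever $g$ and $g'$ overlap.

\begin{lemma}
\label{lem_dual}
Let $r\ge1$ be an integer. Suppose that for each offset there are admissible multipliers with $\E\sum_{w<W}\sum_gp_{g,w}X_{g,w}\ge Wn\Theta$ for every multiple $W$ of $r$. Then every scheduler satisfies
\[
K\sqrt\eps\,\Nbar\ge n(\Theta-C\eps T).
\]
\end{lemma}
{\bf Proof}\\
Let $g(i)$ be the macro cell of station $i$. For user $k$ put $e_k(w)=\min_ip_{g(i),w}s_i(k)$. Then $e_k\le2K$ and $|e_k(w+1)-e_k(w)|\le K\sqrt\eps$. Let $y_{k,w}$ be the fraction of its file sent in window $w$. By condition (i), cell $g$ clears at most $c_gT$ work in a window. Hence, on every sample path,
\begin{equation}
\sum_ky_{k,w}e_k(w)\le T\sum_gp_{g,w}c_g.
\label{eqn_window}
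\end{equation}
Suppose user $k$ arrives in window $w_k<W$, and let $\bar y_{k,w}$ be the fraction unsent at the end of window $w$. Summation by parts gives
\[
\sum_{w=w_k}^{W-1}y_{k,w}e_k(w)=e_k(w_k)+\sum_{w=w_k}^{W-2}\bar y_{k,w}\big(e_k(w+1)-e_k(w)\big)-\bar y_{k,W-1}e_k(W-1).
\]
Sum \eqref{eqn_window} over $w<W$, dropping the users who arrived by time $t_0$. This gives
\begin{equation}
\sum_ke_k(w_k)-T\sum_{w<W}\sum_gp_{g,w}c_g\le K\sqrt\eps\sum_{w=1}^{W-1}N(t_0+wT)+2KN(t_0+WT).
\label{eqn_parts}
\end{equation}

Suppose the home of user $k$ is in cell $g$. By admissibility, $e_k(w_k)=p_{g,w_k}s(k)$ unless its margin is at most $2\sqrt\eps$. In that case $e_k(w_k)\ge p_{g,w_k}s(k)-K\sqrt\eps$. By (A2) these exceptions cost $\lesssim WnT\eps$ in expectation. Also
\[
\sum_kp_{g,w_k}s(k)=\sum_{w<W}\sum_gp_{g,w}\big(X_{g,w}+(1-\eps)c_gT\big),
\]
where on the left $g$ is the home cell of user $k$. So the left side of \eqref{eqn_parts} has mean at least $Wn(\Theta-C\eps T)$. Averaging over $t_0$ and dividing by $W$,
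\[
n(\Theta-C\eps T)\le\frac{K\sqrt\eps}{WT}\int_0^{WT}\E N\,dt+\frac{2K}{WT}\int_{WT}^{(W+1)T}\E N\,dt.
\]
We may assume $\Nbar<\infty$. The last term then has lower limit zero along multiples of $r$, since otherwise $\int_0^t\E N$ would grow at least quadratically. The lemma follows. \qed

On a line we use a lattice version of the lower bound in \cite{AKT}. Its proof follows the truncation method of \cite{AST}.

\begin{lemma}
\label{lem_AKT}
Let $X_z$ be independent centred variables indexed by the $r\times r$ discrete torus, $r\ge8$, with $\E X_z^4\lesssim1$ and $\sum_z\E X_z^2\gtrsim r^2$. There is a random function $\phi$, with sum zero and changing by at most $1$ across each edge, such that $\E\sum_z\phi(z)X_z\gtrsim r^2\sqrt{\log r}$.
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_AKT}.

{\bf Proof of Theorem \ref{thm_lower}}\\
It suffices to obtain each term separately. The total unsent home work is at most $KN(t)$, and it decreases at rate at most $\sum_ic_i$. It therefore dominates the workload of an M/G/1 queue of that speed. The Pollaczek--Khinchine formula gives
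\[
K\Nbar\ge\frac{\lambda_S\E s^2}{2\eps\sum_ic_i}\gtrsim\frac1\eps.
\]

Next take $p_{g,w}=1+\sqrt\eps\,I[X_{g,w}>0]$. By \eqref{eqn_moments} and H\"older's inequality, $\E X_{g,w}^+\gtrsim\sqrt T$. As $M\ge n/K$, Lemma~\ref{lem_dual} applies with $\Theta=c\sqrt{\eps T}$. Choosing $T=c_0/\eps$, for a small constant $c_0$, gives $\Nbar\gtrsim n/\sqrt\eps$.

Finally let the network be one dimensional, and put $r=\min\{M,\lfloor\eps^{-1/2}\rfloor\}$. If $r<8$ the bounds already proved suffice. Otherwise $\log r\asymp\log(1+\min\{n,1/\eps\})$. Tile the pairs $(g,w)$ with $g\le r\lfloor M/r\rfloor$ by $r\times r$ boxes. These cover at least half of the macro cells. In coordinates $z\in\{1,\dots,r\}^2$ on a box, let
\[
\eta(z)=\min\{z_1,z_2,r+1-z_1,r+1-z_2\}/r.
\]
Then $\eta\ge1/4$ on at least a quarter of the box. Lemma~\ref{lem_AKT} therefore applies to the variables $\eta(z)X_z/\sqrt T$, and gives a function $\phi$ with $|\phi|\le r$. Set
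\[
p_z=1+\frac{\sqrt\eps}{2K}\,\eta(z)\phi(z)
\]
in each box, and $p=1$ outside the boxes. The product $\eta\phi$ changes by at most $2$ between neighbours in a box, and is at most $1$ in absolute value on the border of the box. Since $r\sqrt\eps\le1$, the multipliers are admissible. Lemma~\ref{lem_dual} now applies with $\Theta=c\sqrt{\eps T\log r}$. Choosing $T=c_0\eps^{-1}\log r$, with $c_0$ small, gives $\Nbar\gtrsim n\eps^{-1/2}\log r$. \qed

\section{Delays under Fixed Thresholds and MaxWeight}
\label{sec_mw}

In this section the shares are fixed at $u^*$, users are assigned on arrival, and each station uses any work conserving discipline. With the fixed thresholds of the LP every user goes home. Each station is then an M/G/1 queue at load $1-\eps$, with mean workload $\gtrsim1/\eps$. Since each user holds work at most $K$, we have $\Tbar\gtrsim1/\eps$.

The standard adaptive rule is MaxWeight association, a case of the MinDrift rule of \cite{Stolyar05}. Let $V_i$ be the workload at station $i$, and put $P_i=a_iV_i$ for fixed weights $a_i$. A user joins the station in range that minimizes $P_i^\alpha s_i$. Ties go to the station that the user ranks higher.

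\begin{theorem}
\label{thm_mw}
Under the assumptions of Theorem~\ref{thm_upper}, MaxWeight association with $\alpha$ and all $a_i$ in $[1/K,K]$ has $\Tbar\gtrsim1/\eps$, for every $n$.
\end{theorem}
{\bf Proof}\\
Let $\Delta_{ij}=1-\min\{P_i,P_j\}/\max\{P_i,P_j\}$, with $\Delta_{ij}=0$ if both vanish. These numbers satisfy the triangle inequality. Let $\Omega$ be the current mean rate at which assigned work exceeds home work.

Consider a handover edge with $P_i>P_j$. Since $(1-\Delta_{ij})^{-\alpha}\ge1+\Delta_{ij}/K$, every user with home $i$, second choice $j$ and margin below $\Delta_{ij}/K$ leaves home. By \eqref{eqn_edge} these users bring home work at rate at least $\Delta_{ij}/K^2$. By (A1) and (A2), those with margin at most $\Delta_{ij}/(2K^4)$ bring at most $\Delta_{ij}/(2K^2)$. The rest contribute $\gtrsim\Delta_{ij}^2$ to $\Omega$. Using (A3), the triangle inequality and the degree bound,
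\begin{equation}
\Omega\gtrsim\sum_{\rm edges}\Delta_{ij}^2\gtrsim\sum_{i,j\ \rm overlapping}\Delta_{ij}^2.
\label{eqn_waste}
\end{equation}
Conversely, a user with home $i$ joins $j\ne i$ only if $P_j<P_i$ and its margin is below $(1-\Delta_{ij})^{-\alpha}-1$. By (A1) and (A2) such users arrive at rate $\lesssim\Delta_{ij}$.

Fix $Q\ge2K^2$. Let $\varphi(0)=0$, $\varphi'(p)=\min\{p,Q\}$, and $\Psi=\sum_i\varphi(P_i)/a_i$. If $P_j\le P_i$ then $\varphi'(P_i)-\varphi'(P_j)\le Q\Delta_{ij}$. A user with home $i$ who joins $j$, possibly equal to $i$, therefore increases $\Psi$ by at least
\[
\varphi'(P_i)s-Q\Delta_{ij}s+\frac{s^2}{2K}I[P_i\le Q/2].
\]
Service decreases $\Psi$ at rate $\sum_ic_i\varphi'(P_i)$. With $\cL$ now the generator of the workloads, \eqref{eqn_waste} gives
\[
\cL\Psi\ge c\,\#\{i:P_i\le Q/2\}-CQ(n\eps+\Omega).
\]
Also $\cL\sum_iV_i\ge\Omega-Kn\eps$. So $\Psi+CQ\sum_iV_i$ has drift at least $c\,\#\{i:P_i\le Q/2\}-C'Qn\eps$, and it is $\lesssim QN$.

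If $\Nbar<\infty$, then $\E N(t)/t\to0$ along a sequence of times tending to infinity. Take $Q=c_0/\eps$ with $c_0$ small. Along that sequence the time average of $\E\,\#\{i:P_i\le Q/2\}$ is eventually at most $n/2$. A station with $P_i>Q/2$ holds at least $Q/(2K^2)$ users. Hence $\Nbar\gtrsim n/\eps$. \qed

\section{An Example}
\label{sec_example}

We check the assumptions for a network assembled from the cell of \cite{HLW}. Take an array of unit squares with a macro BS at the centre of each. Let the macro rate be a function of distance which is positive and continuously differentiable, with negative derivative, on $[0,0.9]$, and zero beyond. Give every square the same traffic density, bounded above and below, and let file sizes be bounded. Give every square the same picos, with disjoint compact coverage areas in its interior and rates bounded above and below there.

Suppose the LP for one square saturates all its picos, with thresholds satisfying $\sum_\ell\rho_\ell=1$. Suppose also that each rate ratio has a bounded density which is continuous and positive at its threshold.

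Use price $1$ for every macro BS and $\rho_\ell$ for every copy of pico $\ell$. The best macro BS at each point is that of its own square, so the array is balanced at the load of one square. Near the common side of two squares, the margin between their macro BSs is comparable to the distance from that side. Together with the rate ratio densities, this gives (A2). It also gives handover edges between adjacent macro BSs, and between each pico and its own macro BS. Thus (A1)--(A3) hold with $K$ independent of the size of the array.

For a square array with $n\ge\eps^{-1/2}$ the least delay is of order $\eps^{-1/2}$. For a single row with $n\ge\eps^{-1/2}$ it is of order $\eps^{-1/2}\log(1/\eps)$. In both cases the two rules of Section~\ref{sec_mw} give delay at least of order $1/\eps$.

\section{Conclusions}
\label{sec_conc}

Adaptive thresholds cannot raise the capacity of a HetNet, but in a large balanced network satisfying (A1)--(A3) they change how delay grows near capacity. In two dimensions the best possible gain over fixed thresholds is a factor of order $\min\{n,\eps^{-1/2}\}$. It is obtained with fixed time shares and immediate association, by coordinating clusters of order at most $\eps^{-1/2}$ stations.

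Our scheduler uses the traffic statistics, and its constants have not been optimized. It remains open whether a rule using only the queues of adjacent stations can attain \eqref{eqn_plane}. Coordinated on-off switching across macro cells, which makes one cell's rates depend on another's activity, lies outside the model.

\appendices

\section{Proof of Lemma \ref{lem_steer}}
\label{app_steer}

For a flow $\tilde F$ put $e_i(\tilde F)=\sum_j\tilde F_{ij}^2$. Suppose all $|\tilde F_{ij}|\le K^{-2}$, and let $z_{ij}$ be the least solution of $w_{ij}(z)=\tilde F_{ij}^+$. By (A2) and \eqref{eqn_edge} it exists, and $z_{ij}\le K\tilde F_{ij}^+\le1$. The users diverted from $i$ to $j$ bring work to $j$ at rate at most $(1+z_{ij})\tilde F_{ij}^+$. So station $i$ is assigned work at rate at most
\begin{equation}
\tau c_i-\dv\tilde F(i)+Ke_i(\tilde F).
\label{eqn_raw}
\end{equation}

We choose $\tilde F$ so as to spread the last term evenly. For a vector $\zeta\ge0$ with sum $|\zeta|$, let ${\mathcal E}(\zeta)$ be the flow that sends $\zeta_i/n_0$ from $i$ to $j$ along a fixed shortest path, for each ordered pair $(i,j)$. Then $\dv{\mathcal E}(\zeta)(i)=\zeta_i-|\zeta|/n_0$ and $\|{\mathcal E}(\zeta)\|\le\sqrt{d_0}\,|\zeta|$. Define
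\[
F^0=F,\qquad\zeta^r=2^{r+1}Ke(F^r),\qquad F^{r+1}={\mathcal E}(\zeta^r).
\]
We have $|\zeta^r|=2^{r+2}K\|F^r\|^2$ and $4K\sqrt{d_0}\|F\|\le1/2$. By induction $\|F^r\|\le2^{-r}\|F\|$. Thus $\tilde F=\sum_{r\ge0}F^r$ satisfies $\|\tilde F\|\le2\|F\|\le K^{-2}$, and $\sum_r|\zeta^r|\le8K\|F\|^2$.

By the Cauchy--Schwarz inequality, $Ke_i(\tilde F)\le\sum_r\zeta_i^r$. Substituting this and $\dv\tilde F(i)=\dv F(i)+\sum_r(\zeta_i^r-|\zeta^r|/n_0)$ into \eqref{eqn_raw} gives the stated bound. Home work is diverted at rate $\sum_{\rm edges}|\tilde F_{ij}|\le2\sqrt{Kn_0}\,\|F\|$. \qed

\section{Proof of Lemma \ref{lem_cluster}}
\label{app_cluster}

For $d=1$, root a spanning tree of the handover graph and put $m_0=\lceil m_*\rceil$. Repeatedly remove a lowest vertex whose remaining subtree has at least $m_0$ vertices, together with that subtree. Each piece has between $m_0$ and $Km_0$ vertices. Fewer than $m_0$ vertices are left at the end. Attach them to the last piece removed, or make them the only cluster if there is no such piece. A depth first walk around a cluster's tree lists each of its stations between $1$ and $K+1$ times. Repeat some entries once, so that the length of the list is a power of two and at least $2$. This list defines $\pi$.

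For $d=2$, put $r=\min\{a_1,\lceil\eps^{-1/4}\rceil\}$. Cut the grid of groups into rectangles with both sides in $[r,2r)$. These are the clusters, and there are $\lesssim1+n/m_*$ of them. Let $a$ be the power of two in $[2Kr,4Kr)$. For a given cluster, cut $\{1,\dots,a\}^2$ into a matching array of rectangles, one for each group, with sides between $K$ and $4K$. Let $\pi$ map each rectangle onto its group. Adjacent points go to stations at distance at most $2K$. \qed

\section{Proof of Lemma \ref{lem_basis}}
\label{app_basis}

We have $H_B(\chi_A)=I[A=B]$, so $Z_B(\chi_A)=I[A\subseteq B]\,|A|/|B|$. Since a parent is twice the size of its child, $Z_B(\psi_A)=I[A=B]$.

Let $t_A$ be the flow inside $A$ that runs along the grid lines perpendicular to the cut and has divergence $\chi_A$. Put $f_A=t_A-\frac12t_{\hat A}$, and $f_A=t_A$ for the whole grid.

If $d=2$, the values of $t_A$ are $\lesssim|A|^{-1/2}$, so $\|f_A\|\lesssim1$. At a given level each edge is used by at most two of the $f_A$. The sum over level $k$ thus has squared norm $\lesssim\sum_{|A|=2^k}j_A^2$. The Cauchy--Schwarz inequality over levels, with the summable weights $2^{-k/2}$, gives the result.

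If $d=1$, orient all edges in the increasing direction. Then $t_A$ is a tent of height $1/2$ whose values sum to $|A|/4$. So $f_A$ has sum zero, unless $A$ is the whole grid. Also $f_A$ is supported in $\hat A$, is bounded by $1$, and changes by at most $2/|A|$ from one edge to the next. It follows that for $|B|\le|A|$,
\[
|\langle f_A,f_B\rangle|\lesssim I[\hat B\subseteq\hat A]\,|B|^2/|A|.
\]
For fixed $A$ the right side has sum $\lesssim|A|$ over $B$, since there are $\lesssim|A|/|B|$ terms of each size. For fixed $B$ it has sum $\lesssim|B|$ over $A$. The result follows from $2|j_Aj_B|\le j_A^2+j_B^2$. \qed

\section{Proof of Lemma \ref{lem_feedback}}
\label{app_feedback}

With $Z=0$ for single points, $H_A=Z_A-\frac12(Z_{A^+}+Z_{A^-})$. Since $\delta_{k-1}\le2\delta_k$, it follows that $|H_A|\le2\delta_AS_A$ on $\cY$. Therefore $q_{A^\pm}=q_A(1\pm t)$ for some $t$ with $|t|\le2\delta_A\le2/25$. Both factors lie in $[2^{-1/8},2^{1/8}]$, which proves \eqref{eqn_q}.

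For such $t$ we also have $\frac12\big((1+t)^{-2}+(1-t)^{-2}\big)\le1+4t^2$. As $\sum_k\delta_k^2=1/625$, descending through the levels gives
\[
\sum_{|A|=2^k}\frac{|A|}{q_A^2}\le\frac m{b^2}\prod_{l=1}^h(1+16\delta_l^2)\le\frac{2m}{b^2}.
\]
Since $\omega_A=\beta_k^2|A|$,
\[
\sum_A\omega_A\kappa_A^2\le\frac{2m}{b^2}\sum_k\frac{\beta_k^2}{\delta_k^2}=\frac{1250\,m\Gamma^2}{b^2},
\]
which is \eqref{eqn_budget}.

Now take $J=\sum_Bj_Bf_B$. By Lemma~\ref{lem_basis}, the velocity $-\dv J$ gives $\dot Z_A=-j_A$ and $\dot S_A=-\sum_BS_A(\psi_B)j_B$. Also $\dot x_A=(\kappa_A/|A|)(\dot Z_A-\delta_Ax_A\dot S_A)$. So the required drift holds exactly when
\begin{equation}
j_A-\delta_Ax_A\sum_BS_A(\psi_B)j_B=G\kappa_A\gamma(x_A)\qquad\mbox{for all }A\in\cT.
\label{eqn_system}
\end{equation}
The entry $S_A(\psi_B)$ vanishes unless $A\subsetneq\hat B$, and then it is at most $\frac54|A|/|B|$ in absolute value. Among such pairs with $|B|=2^l|A|$, $l\ge0$, each $A$ has at most two partners $B$, and each $B$ has at most $2^{l+1}$ partners $A$. Also $\omega_A\le2^{-l/2}\omega_B$. Hence
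\[
\sum_B|S_A(\psi_B)|\le5,\qquad\sum_A\omega_A|S_A(\psi_B)|\le\tfrac52\omega_B\sum_{l\ge0}2^{-l/2}\le9\omega_B.
\]
By the Cauchy--Schwarz inequality, the matrix $(S_A(\psi_B))$ has operator norm at most $\sqrt{45}$ for the norm $(\sum\omega_Aj_A^2)^{1/2}$. As $|\delta_Ax_A|\le1/25$, the system \eqref{eqn_system} differs from the identity by an operator of norm less than $1/2$. It therefore has a unique solution, which is Lipschitz in $y$ and satisfies
\[
\sum_A\omega_Aj_A^2\le4G^2\sum_A\omega_A\kappa_A^2\gamma(x_A)^2.
\]
Lemma~\ref{lem_basis} gives \eqref{eqn_energy}. \qed

\section{Proof of Lemma \ref{lem_drift}}
\label{app_drift}

{\em Size of the jumps.} By \eqref{eqn_q}, a block of level $k$ has
\begin{equation}
\kappa_A\lesssim\sqrt\eps\,\beta_k^{-1/2}(m/|A|)^{1/8}\le\sqrt\eps\,m^{1/8}\lesssim\eps^{7/16}.
\label{eqn_kappa}
\end{equation}
Put $\sigma_A=\kappa_A/|A|=1/(\delta_AS_A)$. An arrival recorded at grid point $v$ moves $y$ by $\Delta y=\theta(y)s({\bf 1}_{\{v\}}-{\bf 1}/m)$. Such arrivals occur at rate at most $K$ for each $v$. With $r_{A,v}=I[v\in A]+|A|/m$ we have
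\[
|Z_A(\Delta y)|+|S_A(\Delta y)|\lesssim r_{A,v},\qquad\sum_vr_{A,v}^2\le4|A|,\qquad\sum_{|A|=2^k}r_{A,v}=2.
\]
The change in $x_A$ is
\[
\Delta x_A=\frac{Z_A(\Delta y)-\delta_Ax_AS_A(\Delta y)}{\delta_A\big(S_A(y)+S_A(\Delta y)\big)}.
\]
Its linearization is the same expression without $S_A(\Delta y)$ in the denominator. Now $1/S_A\le\sigma_A$, which is small by \eqref{eqn_kappa}. So $|\Delta x_A|\lesssim\sigma_Ar_{A,v}$, and $\Delta x_A$ differs from its linearization by $\lesssim\sigma_A^2r_{A,v}^2$.

In particular $|\Delta x_A|\le1/16$ for small $\eps$. When $\max_A|x_A|\ge7/8$, the first term of \eqref{eqn_Y} vanishes and every $|x_A|$ is nonincreasing, by Lemma~\ref{lem_feedback}. Thus $\max_A|x_A|\le15/16$ at all times, and $Y$ stays in $\cY$.

{\em Drift of one coordinate.} Let $\Psi$ be a function on the real line with locally Lipschitz derivative. The compensator in \eqref{eqn_Y} cancels the linearized jumps. Since $|A|\sigma_A^2=\nu_A$, Taylor's theorem gives
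\begin{equation}
\cL\Psi(x_A)\le\nu_A\Big(-G\gamma(x_A)\Psi'(x_A)+C|\Psi'(x_A)|+C\operatorname*{ess\,sup}_{|x-x_A|\le C\sigma_A}|\Psi''(x)|\Big),
\label{eqn_gen}
\end{equation}
where $C$ does not depend on $G$.

Let $U(x)=\int_0^x\gamma$, which is even and nonnegative. We have $|\gamma|\le8\Lambda$ and $|\gamma'|\le\pi(1+\gamma^2)$. By \eqref{eqn_kappa}, both $\gamma$ and $U$ vary by at most $1$ over the interval in \eqref{eqn_gen} when $\eps$ is small. So there is a constant $C_1$, independent of $G$, with
\[
\cL U\le\nu_A\big(-G\gamma^2+C_1(1+\gamma^2)\big),\qquad
\cL e^U\le\nu_Ae^U\big(-G\gamma^2+C_1(1+\gamma^2)\big),
\]
where $U$ and $\gamma$ are evaluated at $x_A$. Choose $G=2C_1+1$. If $|\gamma|\le1$ then $|x_A|\le1/4$ and $e^U\le2$. Hence in all cases
\begin{equation}
\cL U\le\nu_A(C_1-\gamma^2),\qquad\cL e^U\le\nu_A(4C_1-\gamma^2e^U).
\label{eqn_two}
\end{equation}

{\em The cutoff is rarely active.} Since $e^{U(x_A)}$ is bounded, the second inequality in \eqref{eqn_two} gives $\av(\nu_A\gamma^2e^U)\le4C_1\max_\cY\nu_A$. If $|x_A|>3/4$, then $U\ge2\Lambda$ and $\gamma^2e^U\ge\eps^{-2}$. By \eqref{eqn_q}, $\max_\cY\nu_A\le\sqrt m\,\min_\cY\nu_A$. Therefore $\av I[|x_A|>3/4]\lesssim\sqrt m\,\eps^2$. Summing over the $m-1$ blocks of $\cT$ gives $\av I[\theta<1]\lesssim m^{3/2}\eps^2\lesssim\eps$.

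{\em The function $\Phi$.} Let $C_2$ be the implied constant in \eqref{eqn_energy}, and put
\[
\Phi=C_2\sum_{A\in\cT}\omega_A|A|\,U(x_A).
\]
By \eqref{eqn_two}, $\cL\Phi\le C_2\sum_A\omega_A\kappa_A^2(C_1-\gamma(x_A)^2)$. Together with \eqref{eqn_budget} and \eqref{eqn_energy} this proves \eqref{eqn_Phi}. Since $U\le8\Lambda$ on $[-1,1]$, we have $\Phi\lesssim\Lambda m^{1+1/d}\lesssim m\eps^{-1/2}$.

Finally, an arrival at $v$ changes $\Phi$ by $\lesssim\Lambda\sum_A\omega_A\kappa_Ar_{A,v}$. Summing \eqref{eqn_kappa} over levels, this is $\lesssim\Lambda\sqrt\eps\,m$ if $d=1$, and $\lesssim\Lambda\sqrt\eps\,m^{5/8}$ if $d=2$. Both are $\lesssim1$, because $m\lesssim m_*$. \qed

\section{Proof of Lemma \ref{lem_AKT}}
\label{app_AKT}

The graph Laplacian of the torus has eigenvalues $4\sin^2(\pi k_1/r)+4\sin^2(\pi k_2/r)$. Its pseudo-inverse $\cG$ therefore has constant diagonal $\cG_0\asymp\log r$. Put $u=\cG X$, and let $\nabla u$ denote its differences across edges. Then
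\[
\E\|\nabla u\|^2=\E\langle X,\cG X\rangle=\cG_0\sum_z\E X_z^2\gtrsim r^2\log r.
\]
For an edge $e$ write $\nabla u(e)=\sum_za_{e,z}X_z$. We have $\sum_{e,z}a_{e,z}^2=r^2\cG_0$, so by symmetry $\sum_za_{e,z}^2=\cG_0/2$ for each $e$. Independence gives $\E|\nabla u(e)|^4\lesssim\log^2r$.

Let $Q(z)$ be the largest value of $|\nabla u|$ on the four edges at $z$. Let $Q^*\ge Q$ be its maximal function over squares centred at $z$. We use two standard inequalities, both with absolute constants:
\[
\sum_zQ^*(z)^4\le C\sum_zQ(z)^4,\qquad|u(z)-u(z')|\le C\,{\rm dist}(z,z')\big(Q^*(z)+Q^*(z')\big).
\]
The first is the Hardy--Littlewood inequality. The second follows by comparing averages of $u$ over squares of doubling size, using the Poincar\'e inequality; compare \cite{Hajlasz}.

For $t>0$, the function $u$ is thus $2Ct$-Lipschitz on the set $\{Q^*\le t\}$. Let $\tilde u$ be its largest $2Ct$-Lipschitz extension from that set, or zero if the set is empty. The gradients of $u$ and $\tilde u$ can differ only on edges with an end point $z$ at which $Q^*(z)>t$. On such an edge both are $\lesssim Q^*(z)$. Hence
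\[
\langle\nabla\tilde u,\nabla u\rangle\ge\|\nabla u\|^2-C'\sum_{z:\,Q^*(z)>t}Q^*(z)^2\ge\|\nabla u\|^2-\frac{C'}{t^2}\sum_zQ^*(z)^4.
\]
The last term has mean $\lesssim t^{-2}r^2\log^2r$. Take $t$ to be a large constant times $\sqrt{\log r}$, so that $\E\langle\nabla\tilde u,\nabla u\rangle\gtrsim r^2\log r$. Subtract from $\tilde u$ its average. Then $\langle\tilde u,X\rangle=\langle\nabla\tilde u,\nabla u\rangle$, and $\phi=\tilde u/(2Ct)$ has the required properties. \qed

\begin{thebibliography}{99}

\bibitem{HLW} S.~V. Hanly, C.~Liu and P.~Whiting, ``Capacity and stable scheduling in heterogeneous wireless networks,'' arXiv:1408.1764, 2014.

\bibitem{Kim} H.~Kim, G.~de~Veciana, X.~Yang and M.~Venkatachalam, ``Distributed $\alpha$-optimal user association and cell load balancing in wireless networks,'' {\em IEEE/ACM Trans. Netw.}, vol.~20, 2012.

\bibitem{Stolyar04} A.~L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' {\em Ann. Appl. Probab.}, vol.~14, 2004.

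\bibitem{Stolyar05} A.~L. Stolyar, ``Optimal routing in output-queued flexible server systems,'' {\em Probab. Eng. Inf. Sci.}, vol.~19, 2005.

\bibitem{Xie} R.~Xie, Z.~Scully, R.~Righter and I.~Grosof, ``Optimal scheduling in generalized switch in heavy traffic,'' arXiv:2609.17735, 2026.

\bibitem{Mitz} M.~Mitzenmacher, ``The power of two choices in randomized load balancing,'' {\em IEEE Trans. Parallel Distrib. Syst.}, vol.~12, 2001.

\bibitem{TX} J.~N. Tsitsiklis and K.~Xu, ``On the power of (even a little) resource pooling,'' {\em Stochastic Systems}, vol.~2, 2012.

\bibitem{RM} D.~Rutten and D.~Mukherjee, ``Mean-field analysis for load balancing on spatial graphs,'' arXiv:2301.03493, 2023.

\bibitem{BG} R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' {\em IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{Neely} M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' {\em IEEE Trans. Inf. Theory}, vol.~53, 2007.

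\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady, ``On optimal matchings,'' {\em Combinatorica}, vol.~4, 1984.

\bibitem{Kan21} Y.~Kanoria, ``Dynamic spatial matching,'' arXiv:2105.07329, 2021.

\bibitem{Kan26} Y.~Kanoria, ``Near-clairvoyant dynamic two-sided matching on the line,'' arXiv:2611.39087, 2026.

\bibitem{Sweldens} W.~Sweldens, ``The lifting scheme: A custom-design construction of biorthogonal wavelets,'' {\em Appl. Comput. Harmon. Anal.}, vol.~3, 1996.

\bibitem{AST} L.~Ambrosio, F.~Stra and D.~Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' {\em Probab. Theory Related Fields}, vol.~173, 2019.

\bibitem{Hajlasz} P.~Haj{\l}asz, ``Sobolev spaces on an arbitrary metric space,'' {\em Potential Anal.}, vol.~5, 1996.

\end{thebibliography}

\end{document}
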